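\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IG}{\mathbb{G}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cf}{\langle f\rangle}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Kill}{\mathrm{Kill}}

\begin{document}
\pagestyle{plain}
\title{Catalan Trees and Boolean Functions\\ of Growing Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a uniform and/or tree with $n$ leaves and at most $k$ variables, taken up to renaming and negation of the variables. Genitrini and Mailler proved that a fixed class of Boolean functions has probability asymptotic to $\lambda\kappa^{-R-1}$, where $\kappa\sim\min(k,n/\ln n)$ tends to infinity and $R$ counts the repetitions in a minimal tree. We let the function vary with $n$. We give an asymptotic equivalent, with an error term, for all non-constant functions of complexity $L=o(\sqrt\kappa)$, and show that it can fail when $L$ is of order $\sqrt\kappa$. The equivalent is an explicitly weighted sum over irredundant trees. We also determine, up to a constant factor in $(R+1)\ln(2L)$, how far the one-term formula holds uniformly. Among functions with $L=o(\ln\kappa)$, it has a sharp threshold at $R=\ln\kappa/\ln\ln\kappa$.
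\end{abstract}

\section{Introduction}

A central question of quantitative logic is how the probability that a random expression computes a function $f$ depends on the complexity $L(f)$. In the Catalan model, the expression is a uniform and/or tree of size $n$ on $k$ variables. Lefmann and Savick\'y~\cite{LS97} proved that the induced distribution has a limit as $n\to\infty$, and Chauvin et al.~\cite{CFGG04} studied this limit by analytic combinatorics. With his pattern theory, Kozik~\cite{K08} showed that the limiting probability of a fixed function has order $k^{-L(f)-1}$ as $k\to\infty$. Bounds on the constant appear in~\cite{GGKM15}, and Broutin and Mailler~\cite{BM18} obtained the same order for many other random trees.

Genitrini and Mailler~\cite{GM13,GM16} made $n$ and $k$ grow together. They treated both labelled trees and trees taken up to renaming and negation of variables. In the second model, their main theorem gives a fixed class of functions the probability $(\lambda+o(1))\kappa^{-R-1}$. Here $R$ is the number of repetitions in a minimal tree, and the effective number of variables $\kappa$ follows $k$ until it saturates near $n/\ln n$.

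In all these asymptotic results the function is fixed. For a general function of growing complexity, the published estimates that we know of are bounds on the limiting probability: it lies between $\exp(-c_1L\ln k)$ and $\exp(-c_2L/k^2)$~\cite{LS97,CFGG04}. The upper bound is strengthened in~\cite{BM18} by a symmetry argument, whose sharpness is shown there on read-once functions.

In this paper we obtain, in both models, an asymptotic equivalent that is uniform in the function. In the second model it covers every non-constant function of complexity $o(\sqrt\kappa)$, and this range is optimal for the formula. Minimal trees no longer suffice. They must be replaced by \emph{irredundant} trees, from which no subtree can be deleted. We then find when the minimal trees cease to dominate.

Pattern theory bounds the proportion of all trees having many repetitions, which is too coarse when $f$ varies. Our main tool is a decomposition of every tree computing $f$ into an irredundant core and grafts, with at least one unlikely coincidence per graft. Each error term can then be compared with the contribution of its own core. The patterns that we use, and the two kinds of simple expansions, are those of~\cite{K08,GM13}.

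Section~\ref{sec:model} defines the models and Section~\ref{sec:results} states the three theorems. Section~\ref{sec:tech} contains the technical tools, and Section~\ref{sec:proba} proves the main theorem. The other two theorems are proved in the appendices.

\section{Probability distributions and irredundant trees}\label{sec:model}

\subsection{Basic definitions}

An \textbf{and/or tree} is a binary plane tree with a connective $\land$ or $\lor$ at each internal node and a literal at each leaf. Its \textbf{size} $|t|$ is its number of leaves. Erasing the literals gives its \textbf{structure}. The generating function $I(z)=\sum I_nz^n$ of structures satisfies $I=z+2I^2$. We have $I_n=\frac{2^{n-1}}n\binom{2n-2}{n-1}$, and the numbers
\[\sigma_n=4I_n8^{-n}=\frac{1+O(1/n)}{2\sqrt\pi\,n^{3/2}}\]
sum to $1$, with $\sigma_1=1/2$.

Throughout, $f$ is a non-constant function computed by some tree, $\Gamma$ is the set of its essential variables, and $E=|\Gamma|$. The \textbf{complexity} $L$ is the least size of a tree computing $f$, and the \textbf{multiplicity} is $R=L-E$. Variables of $\Gamma$, and the leaves that carry them, are called \textbf{inner}; the others are \textbf{outer}. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The constants in $O(\cdot)$ are absolute too.

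\subsection{The two distributions}

In the \textbf{labelled model}, $\IG_{n,k}(f)$ is the probability that a uniform tree of size $n$ on the variables $x_1,\dots,x_k$ computes $f$. We assume here that $\Gamma\subseteq\{x_1,\dots,x_k\}$.

Two trees, or two functions, are \textbf{equivalent} if they differ by a renaming of the variables and the negation of some of them. In the \textbf{quotient model}, we draw uniformly a class of trees of size $n$ with at most $k$ variables. We write $\IP_{n,k}\cf$ for the probability that it computes the class $\cf$ of $f$. In this model we may assume $k\le n$. Let $M_n$ be an integer $h\ge1$ maximising $u_h=h^n/(2^hh!)$. It is known that $M_n\sim n/\ln n$~\cite[Lemma~1]{GM16}. We set
\[\kappa=\min(k,M_n).\]

\subsection{Irredundant trees and grafts}

The first notions below are borrowed from the testing of stuck-at faults in circuits.

\begin{definition}
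Let $t$ be a tree on $\Gamma$ computing $f$. A \textbf{site} of $t$ is a pair $s=(v,b)$, where $v$ is a node (possibly a leaf) and $b\in\{0,1\}$. Let $\Test(s)\subseteq\{0,1\}^\Gamma$ be the set of inputs on which forcing $v$ to $b$ changes the value of $t$. The tree is \textbf{irredundant} if no set $\Test(s)$ is empty, and $\Irr(f)$ is the set of such trees.

For $t\in\Irr(f)$, a variable is \textbf{frozen} at $s$ if it is constant on $\Test(s)$. Writing $a(s)$ for the number of these variables, the \textbf{weight} of $t$ is
\[w(t)=\sum_s\Big(a(s)+\frac32\Big).\]
\end{definition}

Minimal trees are irredundant, and $3|t|\le w(t)\le10|t|E$. For $r\ge R$, put
\[\lambda_r=\frac{2^E}{16^{E+r}}\sum_t w(t),\]
where $t$ ranges over the trees of size $E+r$ in $\Irr(f)$, one from each equivalence class.

To \textbf{graft} a tree $D$ at $(v,b)$ is to replace the subtree $t_v$ by $t_v\diamond D$ or $D\diamond t_v$, where $\diamond=\lor$ if $b=1$ and $\diamond=\land$ if $b=0$. We call $b$ the \textbf{absorbing} value of $\diamond$, and $1-b$ its \textbf{neutral} value.

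For a non-empty set $X$ of leaves of a tree $T$, the \textbf{induced tree} $T[X]$ is obtained by deleting the maximal subtrees disjoint from $X$ and suppressing their parents. Thus $T$ is $T[X]$ with these subtrees grafted, several grafts being possibly stacked above one node. A tree $t$ of size $m$ admits $4^j\binom{2m-2+j}{j}$ \textbf{placements} of $j$ grafts, that is, choices of nodes, connectives and sides. Fix a placement and sizes $n_1+\dots+n_j=n-m$. A uniform labelled tree has this form with probability
\begin{equation}\label{eq:place}
\frac{I_{n_1}\cdots I_{n_j}}{(2k)^mI_n}=\frac{4^{1-j}}{(16k)^m}\cdot\frac{\sigma_{n_1}\cdots\sigma_{n_j}}{\sigma_n},
\end{equation}
and the grafts are then independent uniform trees of the given sizes.

\section{Results}\label{sec:results}

Our main theorem estimates the probability of a function that may depend on $n$ and $k$.

\begin{theorem}\label{thm:main}
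There is an absolute constant $c>0$ such that the following holds for all $n,k$ and every non-constant $f$.
\begin{enumerate}[(i)]
\item If $\varepsilon:=LE/k+L/n\le c$, then
\[\IG_{n,k}(f)=\frac{1+O(\varepsilon)}{k}\sum_{t\in\Irr(f)}\frac{w(t)}{(16k)^{|t|}}.\]
\item If $\delta:=LE/\kappa+L\sqrt{(\ln n)/n}\le c$, then
\[\IP_{n,k}\cf=(1+O(\delta))\sum_{r\ge R}\frac{\lambda_r}{\kappa^{r+1}}.\]
In particular, the error tends to $0$ uniformly for $L=o(\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

Letting $n\to\infty$ in (i) gives the same estimate, with error $O(LE/k)$, for the limiting distribution. For a literal, the only irredundant tree has weight $5$, so that $\lambda_0=5/8$, in agreement with~\cite{GM13}.

The range $L=o(\sqrt\kappa)$ cannot be enlarged.

\begin{theorem}\label{thm:sharp}
Let $f=x_1\land\dots\land x_L$. If $\kappa\to\infty$ and $L^2/\kappa\to\theta\in(0,1]$, then
\[\liminf\frac{\IP_{n,k}\cf}{\sum_r\lambda_r\kappa^{-r-1}}\ge\e^{-\theta/2}\Big(1+\frac{3\theta}4\Big)>1.\]
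In the labelled model, if $k\to\infty$, $L^2/k\to\theta$ and $L/n\to0$, the corresponding lower limit is at least $1+3\theta/4$.
\end{theorem}

The main theorem of~\cite{GM13} is the one-term formula
\begin{equation}\label{eq:one}
\IP_{n,k}\cf\sim\lambda_R\,\kappa^{-R-1},
\end{equation}
with an unspecified constant, for a fixed $f$ and an increasing sequence $k=k_n\to\infty$ that eventually stays on one side of $M_n$. (The $k_{n+1}$ printed there should be read as $k_n$.) The next theorem shows how far this formula extends.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ with the following properties, where $\kappa\to\infty$ and the non-constant function $f$ may vary.
\begin{enumerate}[(i)]
\item Formula~\eqref{eq:one} holds if $(2L)^{C(R+1)}=o(\kappa)$, and also if $C^LE^R=o(\kappa)$.
\item For all $R\ge1$ and $L\ge3R+3$, some function of complexity $L$ and multiplicity $R$ satisfies $\lambda_{R+1}\ge c\,(L/9)^R\lambda_R$. Formula~\eqref{eq:one} fails for these functions when $L=o(\sqrt\kappa)$ and $\kappa=O((L/9)^R)$.
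\end{enumerate}
\end{theorem}

Thus \eqref{eq:one} holds uniformly until $(R+1)\ln(2L)$ reaches the order $\ln\kappa$. For fixed $R$, this allows the complexity to be a small power of $\kappa$. For smaller complexities the threshold is sharp.

\begin{corollary}
Fix $\xi>0$ and let $\kappa\to\infty$. Formula~\eqref{eq:one} holds for all non-constant functions with $L=o(\ln\kappa)$ and $R\le(1-\xi)\ln\kappa/\ln\ln\kappa$. It is too small by a factor at least $\kappa^{\xi-o(1)}$ for some functions with $R=\lceil(1+\xi)\ln\kappa/\ln\ln\kappa\rceil$ and $L=3R+3$.
\end{corollary}
\begin{proof}
In the first case $C^LE^R\le\kappa^{1-\xi+o(1)}$. In the second $(L/9)^R=\kappa^{1+\xi+o(1)}$, and Theorem~\ref{thm:main} applies.\qed
\end{proof}

\section{Technical tools}\label{sec:tech}

\subsection{The quotient model as a mixture}

The following identity is a truncated and signed version of Stam's urn construction of random partitions~\cite{S83}. It explains the saturation at $M_n$. Let $\beta_i=\sum_{l=0}^i(-1/2)^l/l!$, which lies in $[1/2,1]$. We write $(h)_q=h(h-1)\cdots(h-q+1)$.

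\begin{lemma}\label{lem:mix}
Draw $K\in\{1,\dots,k\}$ with $\Pr(K=h)$ proportional to $\beta_{k-h}u_h$, and then a uniform tree of size $n$ on $K$ variables. The class of this tree follows the quotient model. Moreover, for $d\ge2$,
\[\Pr(|K-\kappa|=d)\le4\exp\Big(-\frac{nd^2}{4(\kappa+d)^2}\Big).\]
\end{lemma}
\begin{proof}
A class with $q\le k$ variables has $2^q(h)_q$ representatives among the $I_n(2h)^n$ trees on $h$ variables. Its probability is therefore proportional to
\[\sum_{h=q}^k\frac{\beta_{k-h}}{2^{h-q}(h-q)!}=\sum_{i+l\le k-q}\frac{(1/2)^i(-1/2)^l}{i!\,l!}=1.\]
Next, $\phi(h)=\ln(u_{h+1}/u_h)=n\ln(1+1/h)-\ln(2h+2)$ satisfies $\phi(h-1)-\phi(h)\ge n/h^2$. Hence $\kappa$ maximises $u_h$ on $\{1,\dots,k\}$. Summing twice gives $u_h\le u_\kappa\exp(-\binom d2n/(\kappa+d)^2)$ for $h=\kappa\pm d$ in this set. Finally, $\Pr(K=h)\le2u_h/u_\kappa$.\qed
\end{proof}

\subsection{Patterns and marked leaves}

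We first record a uniform form of subcriticality. For $i+j\ge1$, the convolution powers of $\sigma$ satisfy
\begin{equation}\label{eq:conv}
\sigma^{*j}(n-i)\le C(i+j)^{5/2}\sigma_n.
\end{equation}
This is trivial if $n\le i+j$. Otherwise one of the $j$ summands is at least $n/(i+j)$, and a union bound applies. Now $[z^n]z^iI(z)^j=8^{n-i}4^{-j}\sigma^{*j}(n-i)$. So, for fixed $u\ge1$, $x_0>u/8$ and $y_0>1/4$, every series $\Phi$ with non-negative coefficients satisfies
\begin{equation}\label{eq:sub}
[z^n]\Phi(uz,I(z))\le C_{u,x_0,y_0}\,\Phi(x_0,y_0)\,I_n.
\end{equation}

We evaluate trees in Kleene's logic on $\{0,1,*\}$. A node takes its absorbing value if a child has that value, its neutral value if both children have it, and $*$ otherwise. \textbf{Lazy evaluation} recursively reads the left subtree, and then the right one unless the left value is absorbing. The leaves read determine the result.

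Let $N(D)$ and $P(D)$ be the sets of leaves read when all leaves of $D$ have value $0$, respectively $1$. They are the pattern leaves of Kozik's languages
\[N=\bullet\mid N\lor N\mid N\land\square,\qquad P=\bullet\mid P\land P\mid P\lor\square.\]
The \textbf{base valuation} gives $*$ to the inner leaves and sets every outer variable to $0$. Let $\Lambda(D)$ be the set of leaves read under it.

\begin{definition}
The set $\M(D)$ of \textbf{marked leaves} is $N(D)\cup P(D)\cup\Lambda(D)$ if the base value of $D$ is $0$ or $1$. Otherwise it is $\{D\}$ if $D$ is a leaf, and $\M(D')\cup\M(D'')$ if $D=D'\diamond D''$. We write $\iota(D)$ for the number of marked inner leaves.
\end{definition}

Two properties follow by induction.
\begin{enumerate}
\item[(M1)] If all marked leaves are given the value $b\in\{0,1\}$, then $D$ has value $b$.
\item[(M2)] Changing the base values of unmarked leaves changes neither the base value of $D$ nor $\M(D)$.
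\end{enumerate}

\begin{lemma}\label{lem:mom}
There are absolute constants $\eta,p_0>0$ such that, if $p:=E/k\le p_0$, a uniform tree $D$ of any size on $k$ variables satisfies
\[\IE\big[\e^{\eta|\M(D)|}(p_0/p)^{\iota(D)}\big]\le C.\]
\end{lemma}
\begin{proof}
Give the leaves of a uniform structure independent base values, equal to $*$ with probability $q\le0.02$ and uniform in $\{0,1\}$ otherwise. The lemma concerns $q=p$. Let $x$ mark the leaves read and $y$ the subtrees skipped. The weighted series $A$ and $B$ of lazy evaluations with a constant result, respectively with result $*$, satisfy
\[A=(1-q)x+Ay+A^2+AB,\qquad B=qx+2AB+2B^2.\]
At $(x,y)=(0.13,0.26)$, the right-hand sides map $[0,0.35]\times[0,0.01]$ into itself, so $A\le0.35$ and $B\le0.01$ there. By~\eqref{eq:sub}, $\IE\,1.02^{|\Lambda|}\le C$. The same holds for $N$ and $P$, whose series is $A$ with $q=0$. By the inequalities of H\"older and Jensen, there is an absolute $\eta\in(0,1/3]$ with $\IE\,\e^{2\eta|N\cup P\cup\Lambda|}\le3/2$.

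Let $U(z)=\sum_nI_n\,\IE[\e^{2\eta|\M|};\text{ base value }*]\,z^n$. Coefficientwise,
\[U\le2qz+3IU+2U^2.\]
Hence $U\le\Phi(z,I(z))$, where $\Phi=2qx+3y\Phi+2\Phi^2$. As above, $\Phi(0.13,0.26)\le0.05$. So $\IE\,\e^{2\eta|\M|}\le C$ for all sizes and all $q\le0.02$.

Choose $p_0\le0.02$ with $(1-p_0)^{-1}\le\e^\eta$. By (M2), given the structure, each possible marked set with its values has probability $q^\iota((1-q)/2)^{|\M|-\iota}$. Passing from $q=p_0$ to $q=p$ multiplies this by at most $(p/p_0)^\iota\e^{\eta|\M|}$. The lemma follows from the bound for $q=p_0$.\qed
\end{proof}

\subsection{The core of a tree}

For trees $D_1,\dots,D_j$, put $\iota=\sum_i\iota(D_i)$. Let $\rho$ be the number of outer leaves in $\bigcup_i\M(D_i)$ minus the number of distinct variables they carry. The following deterministic lemma is the key to uniformity.

\begin{lemma}\label{lem:core}
Every tree $T$ computing $f$ has a set $X$ of marked inner leaves such that $T[X]\in\Irr(f)$ and the corresponding grafts $D_1,\dots,D_j$, at sites $s_1,\dots,s_j$, satisfy the following.
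\begin{enumerate}[(a)]
\item We have $j\le|\M(T)|$ and $\iota+\rho\ge j$.
\item If $\rho=0$ and $\iota=j\ge1$, then each $D_i$ has exactly one marked inner leaf, and for some $i$ the variable of this leaf is frozen at $s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a node \emph{live} if it and all its ancestors have base value $*$. The root is live because $f$ is not constant. A \emph{block} is a subtree rooted at a non-live child of a live node. Blocks have constant base value, and $\M(T)$ consists of the live leaves and the marked leaves of the blocks.

Form a bipartite multigraph in which each marked outer leaf is an edge between its block and its variable. Call a component \emph{loose} if it is a tree and none of its blocks has a marked inner leaf.

We define an assignment $\alpha$ of the outer variables. In each loose component, select one block and give all its marked leaves the absorbing value of its parent. Then move outwards in the component. When a block is reached, exactly one of its marked leaves has a value, and we give that value to all its marked leaves. All remaining outer variables keep the value $0$. Under $\alpha$, with inner leaves still equal to $*$, every block has a constant value forced by its marked outer leaves. This follows from (M1) in loose components, and from $\Lambda\subseteq\M$ in the others.

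Let $X_0$ be the set of leaves which, together with all their ancestors, have value $*$ under $\alpha$. These leaves are live, and none lies below the parent of a selected block. The tree $T[X_0]$ computes $f$, since outer variables are inessential. If it is not irredundant, forcing a suitable node and propagating the constant deletes one subtree without changing the function. Repeating this, we reach $t=T[X]\in\Irr(f)$ with $X\subseteq X_0$.

(a) The parent of a graft is live. So each graft either is a block, or has a live root and hence contains a live leaf. In particular, the non-empty sets $\M(D_i)$ partition $\M(T)\setminus X$, and $j\le|\M(T)|$. A component with $g$ blocks contributes at least $g-1$ to $\iota+\rho$, and at least $g$ if it is not loose. Selected blocks are not grafts, so the components contribute at least the number of grafts that are blocks. The live leaves outside $X$ contribute at least the number of other grafts.

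(b) As $\rho=0$, each component is a star with one block. A block without a marked inner leaf is thus selected, and is not a graft. So every graft has a marked inner leaf, and it has exactly one because $\iota=j$.

Suppose that $X\ne X_0$. The leaves removed by the last deletion are live and lie in a single graft $D_i$, so there is only one of them, say $\ell$. Grafting $\ell$ on $t$ at $s_i$ preserves $f$. Hence $\ell$ is neutral on $\Test(s_i)$, and its variable is frozen.

Suppose that $X=X_0$. All grafts are then neutral under $\alpha$. Write $s_1=(v,b)$ and let $\ell$ be the marked inner leaf of $D_1$. If its variable is not frozen, choose $x\in\Test(s_1)$ with $\ell(x)=b$. Modify $\alpha$ so that all marked outer leaves of $D_1$ equal $b$. Since $\rho=0$, this is possible and the other grafts stay neutral. By (M1), $D_1$ takes the value $b$. Thus $T$ differs from $f$ on this input, a contradiction.\qed
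\end{proof}

\section{Behaviour of the two distributions}\label{sec:proba}

\subsection{A single graft}

We make the usual count of expansions~\cite{K08,GM13} uniform in $f$.

\begin{proposition}\label{prop:one}
Let $s$ be a site of $t\in\Irr(f)$, and let $D$ be a uniform tree of size $\nu$ on $k$ variables. Grafting $D$ at $s$ preserves $f$ with probability
\[\frac{a(s)}{2k}+\frac{3(\nu-1)}{4k(\nu+1)}+O\Big(\frac{E^2}{k^2}\Big).\]
\end{proposition}
\begin{proof}
By duality, let $s=(v,1)$. The function is preserved exactly when $D$ vanishes on $\Test(s)$ for all values of the outer variables. Let $S$ be the set of leaves of $D$ with no $\lor$-ancestor. A \emph{witness} is an inner leaf of $S$ that is false on $\Test(s)$, or a pair of leaves of $S$ with opposite outer literals. Let $Y$ count the witnesses. If $Y\ge1$, the function is preserved.

Let $Q\supseteq S$ be the set of pattern leaves of $P[P]$, the language obtained by plugging patterns of $P$ into the placeholders of $P$. If $\ell\notin S$ and all leaves of $Q\setminus\{\ell\}$ are true, then $D$ is true. This is clear if $\ell\notin P(D)$. Otherwise $\ell$ lies in the left subtree of an $\lor$-node, whose right subtree is made true by the second copy of $P$.

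Call a leaf of $Q$ \emph{restricted} if it is inner or repeats the variable of an earlier leaf of $Q$. Suppose that at most one leaf is restricted, so that $Y\le1$. If $Y=0$, some input extending an element of $\Test(s)$ makes all of $Q$ true, except perhaps one leaf outside $S$. So $Y$ is then the indicator that $f$ is preserved.

The series $A(x,y)$ of $P$ converges at $(0.13,0.26)$, and $A(1/8,1/4)=1/4$. By continuity, \eqref{eq:sub} applies to $A(x,A(x,y))$ with some $u>1$. Hence each moment of $|Q|$ is bounded uniformly in $\nu$. Given the structure, the probability of two or more restricted leaves is at most $|Q|^2(E+|Q|)^2/k^2$. As $Y\le|Q|^2$, the required probability is $\IE Y+O(E^2/k^2)$, where
\[\IE Y=\frac{a(s)}{2k}\,\IE|S|+\frac{k-E}{2k^2}\,\IE\binom{|S|}2.\]
The pattern defining $S$ has series $\psi=x+\psi^2+y^2$. At $(x,y)=(z,I(z))$ we have $\psi=I$, and
\[z\,\partial_x\psi=\frac z{1-2I}=I,\qquad\frac{z^2}2\,\partial_x^2\psi=\frac{I^3}z=\frac{I-z}{4z}-\frac I2.\]
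Therefore $\IE|S|=1$ and $\IE\binom{|S|}2=\frac{I_{\nu+1}}{4I_\nu}-\frac12=\frac{3(\nu-1)}{2(\nu+1)}$.\qed
\end{proof}

\subsection{Probability of a function}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Let $\Sigma=k^{-1}\sum_{t\in\Irr(f)}w(t)(16k)^{-|t|}$ and $m_0=2L+4$. We shall fix a small constant $c_1$, and then take $c$ small enough. Let $T$ be the random tree.

\emph{Truncation.} Since $\Sigma\ge k^{-1}(16k)^{-L}$, any quantity $O((16k)^{-L-2})$ is $O(\varepsilon\Sigma)$; call it negligible. As $p^2\le c/k$, the quantity $(Cp)^{m_0}$ is negligible. There are at most $(16E)^m$ trees of size $m$ on $\Gamma$, and they contribute at most $10mp^{m+1}$ to $\Sigma$. So the terms with $|t|>m_0$ have a negligible sum. By Lemma~\ref{lem:mom},
\[\Pr(\iota(T)>m_0)\le C(p/p_0)^{m_0},\qquad\Pr(|\M(T)|>c_1k)\le C\e^{-\eta c_1k}.\]
The first bound is negligible. So is the second, because $(L\ln k)/k$ tends to $0$ with $c$. Indeed, this is clear if $L\le\sqrt k$, and otherwise $L\le E2^E$ gives $\ln k=O(E)$. In Lemma~\ref{lem:core}, we may therefore restrict to cores $t$ of size $m\le m_0<n/2$ with $1\le j\le c_1k$ grafts.

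\emph{One graft.} Consider the events that $T$ computes $f$ and consists of a given $t\in\Irr(f)$, of size at most $m_0$, with one graft in a given placement. These events are disjoint. Indeed, two such grafts of $T$ have size more than $n/2$ and are nested. If they differed, one core would be obtained from the other by deleting a subtree, contrary to irredundancy. By~\eqref{eq:place} and Proposition~\ref{prop:one}, the core $t$ contributes
\[\frac{\sigma_{n-m}}{(16k)^m\sigma_n}\cdot2\sum_s\frac{2a(s)+3}{4k}\,(1+O(\varepsilon))=\frac{w(t)}{k(16k)^m}\,(1+O(\varepsilon)).\]
The total is $(1+O(\varepsilon))\Sigma$.

\emph{Several grafts.} Fix $t$, a placement of $j\ge2$ grafts, and their sizes. Lemma~\ref{lem:core} requires one of three events:
\begin{enumerate}
\item $\rho\ge\max(1,j-\iota)$;
\item $\iota\ge j+1$;
\item each graft has exactly one marked inner leaf, and one of these carries a variable frozen at the site of its graft.
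\end{enumerate}
Put $H=\sum_i|\M(D_i)|$ and $Z=\e^{\eta H}(p_0/p)^\iota$. By independence, $\IE Z\le C^j$. Let $C_0=\max(4/\eta^2,1/p_0)$ and $\vartheta=C_0(E+j)/k$. For small $c,c_1$, we have $p/p_0\le\vartheta\le1$.

Condition on the structures and the base values, which determine the marked leaves. The variables are then independent, uniform on $\Gamma$ at inner leaves, and uniform on $k-E\ge k/2$ variables at outer leaves. Using $H^{2q}\le(2q)!\,\eta^{-2q}\e^{\eta H}$, the conditional probability that $\rho\ge q$ is at most
\[\binom Hq\Big(\frac{2H}k\Big)^q\le\Big(\frac{C_0q}k\Big)^q\e^{\eta H}.\]
So the three events have conditional probabilities at most
\[\frac{C_0j}k\,\vartheta^{j-1}Z,\qquad(p/p_0)^{j+1}Z,\qquad(p/p_0)^jZ\sum_i\frac{a(s_i)}E.\]
As $p^2\le1/k$, their union has probability at most
\[\frac{C^j}k\Big(\frac{E+j}k\Big)^{j-1}\sum_{i=1}^j\Big(a(s_i)+\frac32\Big).\]
The $2(2m-1)$ sites are used equally often over all placements. Hence
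\begin{align*}
\sum_{\text{placements}}\ \sum_{i=1}^j\Big(a(s_i)+\frac32\Big)
&=4^j\binom{2m-2+j}j\frac{j\,w(t)}{2(2m-1)}\\
&=\frac{4^j}2\binom{2m-2+j}{j-1}w(t).
\end{align*}
Now sum over the sizes with \eqref{eq:place} and~\eqref{eq:conv}, and write $l=j-1\ge1$. The contribution of $(t,j)$, divided by $w(t)/(k(16k)^m)$, is at most
\[C^l\binom{2m+l}l\Big(\frac{E+l}k\Big)^l\le\Big(\frac{C_1(LE+l)}k\Big)^l\]
for an absolute $C_1$, since $(2m+l)(E+l)/l\le5mE+l$ and $m\le6L$. Take $c\le c_1=1/(4\max(C_0,C_1))$. The last fraction is then at most $1/2$, and the sum over $1\le l\le c_1k$ is $O(LE/k)$. Summing over $t$ gives $O(\varepsilon\Sigma)$.\qed
\end{proof}

\subsection{Probability of a class of functions}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Let $\mathrm{Aut}(f)$ be the group of signed permutations of $\Gamma$ preserving $f$. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:mix}
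\IP_{n,k}\cf=\IE\,g(K),\qquad g(h)=\frac{2^E(h)_E}{|\mathrm{Aut}(f)|}\,\IG_{n,h}(f)\le1,
\end{equation}
where we take $\Gamma=\{x_1,\dots,x_E\}$ and $g(h)=0$ for $h<E$. The group acts freely on $\Irr(f)$, and its orbits are the equivalence classes. Let $F(h)=\sum_{r=R}^{m_0-E}\lambda_rh^{-r-1}$. For $h\ge\kappa/2$ we have $(h)_E=h^E(1+O(\delta))$. By part~(i) and its truncation step, both $g(h)$ and the full series equal $(1+O(\delta))F(h)$.

Write $d=|h-\kappa|$ and $d_0=2+5\kappa\sqrt{(\ln n)/n}$. For $d\le\kappa/2$, we have $F(h)=F(\kappa)\e^{O(Ld/\kappa)}$. We distinguish three ranges.
\begin{itemize}
\item If $d\le d_0$, then $g(h)=(1+O(\delta))F(\kappa)$.
\item If $d_0<d\le\kappa/2$, then $\Pr(K=h)\le4\e^{-nd^2/(9\kappa^2)}$ and $Ld/\kappa\le\delta nd^2/\kappa^2$. So each such $h$ has probability $O(n^{-5/2})$ and contributes $O(n^{-5/2})F(\kappa)$.
\item The values with $d>\kappa/2$ have total probability at most $4n\e^{-n/36}$. This is $O(F(\kappa)/n)$, because $F(\kappa)\ge(16\kappa)^{-L-1}\ge\e^{-O(\sqrt{n\ln n})}$.
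\end{itemize}
The first range thus has probability $1-O(1/n)$, and the estimate follows. Finally, $\kappa=O(n/\ln n)$, so $L=o(\sqrt\kappa)$ implies $\delta\to0$.\qed
\end{proof}

\section{Conclusion}

For non-constant functions of complexity $o(\sqrt\kappa)$, the probability is governed by irredundant trees carrying one large graft. Two effects limit the one-term formula. Larger irredundant trees can outweigh the minimal ones once $R\ln L$ is of order $\ln\kappa$, and further grafts can matter once $L$ is of order $\sqrt\kappa$. We have found the exact constant in the first threshold only for $L=o(\ln\kappa)$. Its value for larger complexities, and an equivalent in the window $L\asymp\sqrt\kappa$, remain open.

\appendix

\section{Probability of a long conjunction}

A tree is \emph{read-once} if no variable is repeated in it. The conjunction of $i$ variables has $\gamma_i=(2i-2)!/(i-1)!$ read-once trees.

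\begin{proof}[of Theorem~\ref{thm:sharp}]
Suppose that a tree on $\Gamma$ computing $f$ has an $\lor$-node, and take a topmost one. One of its children is true on the all-ones input, and forcing the other child to $0$ preserves $f$. In a tree without $\lor$-nodes, a repeated leaf can be forced to $1$. So $\Irr(f)$ consists of the $\gamma_L$ read-once trees. We begin with the labelled model, where $a(s)\le L$ gives
\[\Sigma\le(4\theta+o(1))\,\gamma_L(16k)^{-L}.\]

Call a node \emph{small} if it has at most $L^{3/4}$ leaves below it. The mean path length of binary plane trees of size $L$ is $O(L^{3/2})$~\cite{FS09}. Hence all but $o(\gamma_L)$ trees $t\in\Irr(f)$ have $(2-o(1))L$ small nodes. On such a tree, place one or two grafts at distinct small nodes. Let $\Gamma'$ be the set of the $(1-o(1))L$ variables lying below none of these nodes.

A tree is \emph{$b$-forcible} if it has value $b$ when its outer leaves have value $b$ and its inner leaves have value $*$. Call a graft \emph{tidy} in either of these cases:
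\begin{itemize}
\item its site is $(v,1)$, it has a leaf $\bar x$ with $x\in\Gamma'$ and no $\lor$-ancestor in the graft, and it is either this single leaf or $0$-forcible;
\item its site is $(v,0)$, it has a leaf $x\in\Gamma'$ with no $\land$-ancestor in the graft, and it is $1$-forcible.
\end{itemize}
With tidy grafts, the tree computes $f$. Indeed, the grafts are neutral if all of $\Gamma'$ is true, and the tree is false otherwise. A tidy graft at $(v,b)$ is not $b$-forcible. It follows that the leaves of $t$ are exactly the positive inner leaves lying in no forcible subtree. Distinct choices therefore give distinct trees.

A uniform graft is tidy with probability $(1+o(1))L/(2k)$, uniformly in its size, except for size $1$ when $b=0$. To see this for $b=1$, the moments of $|S|$ in Proposition~\ref{prop:one} give this probability for the existence of the leaf $\bar x$. If that leaf lies in one subtree of the root, the other subtree is independent of it given the sizes. With probability $1-O(L/k)$ it has no inner $N$-leaf, and the graft is then $0$-forcible. The case $b=0$ is dual.

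By~\eqref{eq:place}, single tidy grafts on $t$ have total probability $(16k)^{-L}$ times
\[(1+o(1))\,8L\cdot\frac L{2k}\longrightarrow4\theta.\]
For two tidy grafts, one of them of size at most $L$, this factor becomes
\[\frac{1+o(1)}4\Big(8L\cdot\frac L{2k}\Big)\Big(4L\cdot\frac L{2k}\Big)\Big(\sum_{\nu=1}^L\sigma_\nu+\sum_{\nu=2}^L\sigma_\nu\Big)\longrightarrow3\theta^2.\]
So $\IG_{n,k}(f)\ge(1+3\theta/4-o(1))\Sigma$.

In the quotient model, $K/\kappa\to1$ in probability by Lemma~\ref{lem:mix}, whence $(K)_L/K^L\to\e^{-\theta/2}$ in probability. The bound follows from~\eqref{eq:mix}. It exceeds $1$ because $\ln(1+3\theta/4)-\theta/2$ is concave, zero at $0$ and positive at $1$.\qed
\end{proof}

\section{When minimal trees dominate}

Let $\tau_m$ be the number of trees of size $m$ on $\Gamma$ computing $f$. We show that a tree with few repetitions is assembled from few pieces of a minimal tree. The argument is in the spirit of the subtree and chain reductions for phylogenetic trees~\cite{AS01}.

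\begin{lemma}\label{lem:paste}
If $r>R$ and $m=E+r$, then $\tau_m\le(2m)^{Cr}\tau_L$.
\end{lemma}
\begin{proof}
Fix a minimal tree $A$, and let $B$ be counted by $\tau_m$. The variables repeated in $A$ or in $B$ form a non-empty set $\Delta$, and they label at most $3r$ leaves of either tree.

\emph{Contracting runs.} View $B$ as the tree induced by its $\Delta$-leaves, with grafts. A \emph{run} is a maximal sequence of consecutive grafts above one node having the same connective $\diamond$. A run with variable set $V$ acts as $u\mapsto u\diamond h_V$, where $h_V$ is computed by the read-once tree $B[V]$. Replace each run by a single grafted leaf carrying a new variable $y_V$. The resulting tree $B^\flat$ computes a function $g$, and substituting $h_V$ for each $y_V$ gives back $f$. All variables of $g$ are thus essential.

In each $V$, fix all variables but one so that $h_V$ becomes a literal, and rename this literal $y_V$. This turns $A$ into a tree $A^\flat$ for $g$, of size at most $L-\sum_V(|V|-1)$. Each $y_V$ occurs exactly once in $A^\flat$, and positively, since $g$ is increasing in it.

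\emph{Links.} A new variable $y$ is a \emph{link} of $A^\flat$ or $B^\flat$ if, up to duality and the order of children, that tree has a subtree
\[((((u\land y_1)\lor y_2)\land y)\lor y_3)\land y_4,\]
where $u$ is a tree and $y_1,\dots,y_4$ are new variables. We claim that setting $y=1$ leaves all other new variables essential, while $y=0$ makes inessential exactly those in the sibling subtree of $y$. The claim is clear for the variables of that subtree. For $y_3$, set $y_1=y_2=0$ and $y_4=1$. For $y_4$, set $y_3=1$. For a new variable outside the displayed tree, take an input on which it is pivotal, and set $y_3$ and $y_4$ to the former value of the displayed tree. The value of $y$ is then irrelevant.

So $g$ alone determines the connective above a link $y$, and the set $\Kill(y)$ of new variables in its sibling subtree. For two links of one tree, the sibling of $y'$ is the parent of $y$ exactly when $\Kill(y')=\Kill(y)\cup\{y\}$.

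The new variables of $B^\flat$ form at most $6r$ alternating stacks, so all but $O(r)$ of them are links. Two links of $B^\flat$ cannot each make the other inessential. In $A^\flat$ they are therefore neither siblings, nor children of two adjacent nodes with the same connective. View $A^\flat$ as the tree induced by its $O(r)$ leaves that are not links of $B^\flat$, with grafts. The grafts are then single leaves, and their connectives alternate in each stack. Hence all but $O(r)$ new variables are links of both trees. These common links form $O(r)$ maximal chains, with the same order and connectives in both trees.

\emph{Encoding.} In $A^\flat$, replace the graft of each common link by its whole run, and each other $y_V$ by $B[V]$. The resulting tree $A'$ computes $f$ and has size at most $L$, so it is minimal. The tree $B$ consists of $O(r)$ pieces of three kinds:
\begin{itemize}
\item the nodes of the tree induced by its $\Delta$-leaves;
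\item chains of common runs, each a copy of the part of $A'$ between two nodes;
\item other runs, each given by a subtree $B[V]$ of $A'$ and by the node, side and connective at which the lower part of $B$ is attached to it.
\end{itemize}
Listing the pieces in prefix order describes $B$ by $A'$ and a word of length $O(r)$ over an alphabet of size $O(m)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}(i)]
Let $r>R$ and $m=E+r$. If $r\le E$, Lemma~\ref{lem:paste} gives $\tau_m\le(2L)^{Cr}\tau_L$. If $r>E$, the same bound follows from $\tau_m\le(16E)^{2r}$. The weights involved lie between $3$ and $10mE$, so
\[\lambda_r/\lambda_R\le(2L)^{Cr}.\]
Next, $m$ leaves can be partitioned into $E$ parts in at most $\binom mEE^r$ ways. So there are at most $8^m2^r\binom mEE^r\le16^m(2E)^r$ classes of trees of size $m$ with $E$ variables. Since at least one class contributes to $\lambda_R$,
\[\lambda_r/\lambda_R\le4mE\,16^L(2E)^r\le C^L(CE)^r.\]
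Take the constant in the theorem large enough. Under either hypothesis, summing the corresponding geometric series gives $\sum_{r>R}\lambda_r\kappa^{R-r}=o(\lambda_R)$. Either hypothesis also implies $L=o(\sqrt\kappa)$, so Theorem~\ref{thm:main} concludes the proof.\qed
\end{proof}

\section{When minimal trees do not dominate}

We use the classical fact that two read-once trees computing the same function differ only by associativity and commutativity (see~\cite[Chapter~10]{CH11}).

\begin{proof}[of Theorem~\ref{thm:one}(ii)]
Let $h=L-3R-2\ge1$. On disjoint variables, let $X=x_1\land(x_2\lor(x_3\land\cdots))$ be the alternating chain on $x_1,\dots,x_R$, let $Y=y_0\land\dots\land y_R$, and let $Z=z_1\land\dots\land z_h$. With one more variable $u$, define
\begin{equation}\label{eq:ex}
f=(u\land X)\lor\big(Y\land(X\lor Z)\big)=\big(X\land(u\lor Y)\big)\lor(Y\land Z).
\end{equation}
The two expressions have sizes $L$ and $L+1$, and $E=L-R$.

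For all $i,j$, both $x_i\land y_j$ and $x_i\lor y_j$ are restrictions of $f$. These two variables cannot both occur only once in a tree for $f$, since their lowest common ancestor would need both connectives. So all the $x_i$ are repeated, or all the $y_j$ are. Hence $f$ has complexity $L$, and a minimal tree contains each $x_i$ twice and every other variable once.

View a minimal tree as the tree induced by its $y$-leaves, with grafts. Assigning the $x_i$ leaves a read-once tree for $u\lor Y$ if $X=1$, and for $Y\land Z$ if $X=0$. In both cases every $y_j$ survives. Therefore:
\begin{itemize}
\item the tree induced by the $y$-leaves computes $Y$;
\item a graft involving only the $x_i$ would always be neutral, contrary to minimality;
\item the graft containing $u$ is attached by $\lor$, and those containing some $z_l$ by $\land$;
\item the former computes $u\land X$, and each of the latter computes $X\lor Z'$, where $Z'$ is the conjunction of its $z$-variables.
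\end{itemize}
Every graft thus contains all the $x_i$. So there are exactly two grafts, and they are read-once trees for $u\land X$ and $X\lor Z$. This gives
\[\tau_L\le CR^24^R\gamma_{R+1}\gamma_h.\]

Rearranging the second expression in~\eqref{eq:ex} gives at least $2^{R-1}\gamma_{R+1}\gamma_{R+1+h}$ trees of size $L+1$. They are irredundant, since a deletion would yield a minimal tree with no repeated $x_i$. As $\gamma_{i+1}\ge2i\gamma_i$ and $h+R\ge L/3$,
\[\frac{\gamma_{R+1+h}}{\gamma_h}\ge2^{R+1}(h+R)_{R+1}\ge\Big(\frac{2L}{3\e}\Big)^{R+1}.\]
These trees have weight at least $3L$, while minimal trees have weight at most $10L^2$. Since $3\e<9$, we obtain
\[\frac{\lambda_{R+1}}{\lambda_R}\ge\frac{c'}{R^2}\Big(\frac L{3\e}\Big)^R\ge c\Big(\frac L9\Big)^R\]
with absolute constants $c,c'>0$. The last assertion follows from Theorem~\ref{thm:main}(ii).\qed
\end{proof}

\end{document}
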